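# Optimal Local Switching Cost in Reinforcement Learning with Near-minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many entries of its policy table a reinforcement learning agent must rewrite in order to learn efficiently, a count known as the local switching cost. The setting is a tabular episodic Markov Decision Process (MDP) with $S$ states, $A$ actions, horizon $H$ and $K$ episodes. The best known cost for a regret-optimal algorithm is $O(H^2SA\log K)$, against a lower bound of $\Omega(HSA\log\log K)$. A polynomial-time algorithm named StepSplit is proposed to close this gap. Once $K$ exceeds an explicit burn-in, it has regret $\tilde O(\sqrt{H^3SAK})$ and local switching cost $O(HSA\log\log K)$. A new lower bound also identifies the leading constant: as $K\to\infty$, the optimal cost is $(1+o(1))(A-1)((H-1)S+1)\log_2\log_2K$. For any fixed $c$, the burn-in is polynomial if an additive cost $O(H^{1+1/c}S)$ is allowed. Removing that term for all $A$ takes a superpolynomial burn-in in our analysis.

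## 1 Introduction

In many uses of reinforcement learning (RL), the deployed policy is a table of rules, and each rule is expensive to change. A treatment protocol, for instance, may need approval for every revised recommendation. Bai et al. (2019) modeled this with the *local switching cost*, the total number of times an entry of the deployed deterministic policy is rewritten. They proved an upper bound of $O(H^3SA\log K)$ and a lower bound of $\Omega(HSA)$. They left the factor $H^2$ open and conjectured that the factor $\log K$ is unnecessary.

Progress has followed two lines. Z. Zhang et al. (2020) removed one factor of $H$ and reached minimax regret. Qiao et al. (2022) obtained the optimal order $HSA\log\log K$ for the *global* switching cost, which charges one unit however much of the table changes. Their algorithm may rewrite the whole table at each switch, and they list optimal regret and polynomial running time as open problems. This leaves the following question.

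> *Can an efficient algorithm attain minimax regret while rewriting each entry of its policy, on average, no more often than a stand-alone $A$-armed bandit algorithm would?*

**Table 1: Algorithms that deploy deterministic policies**

| Algorithm (Reference) | Regret for large $K$ | Local cost | Global cost | Polynomial time |
|---|---|---|---|---|
| UCB2-Bernstein (Bai et al., 2019) | $\sqrt{H^4SAK}$ | $H^3SA\log K$ | $H^3SA\log K$ | Yes |
| UCB-Advantage (Z. Zhang et al., 2020) | $\sqrt{H^3SAK}$ | $H^2SA\log K$ | $H^2SA\log K$ | Yes |
| APEVE (Qiao et al., 2022) | $\sqrt{H^5S^2AK}$ | $H^2S^2A\log\log K$ | $HSA\log\log K$ | No |
| **StepSplit (this work)** | $\sqrt{H^3SAK}$ | $HSA\log\log K$ | $HSA\log\log K$ | Yes |
| Lower bounds (Domingues et al., 2021; Qiao et al., 2022) | $\sqrt{H^3SAK}$ | $HSA\log\log K$ | $HSA\log\log K$ | |

*Regret is shown up to logarithms, and costs up to constants. The local cost of APEVE is its global cost times $HS$. Corollary 4.4 gives the burn-in of StepSplit.*

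We show that the answer is yes. Our starting point is StepMix, which Li et al. (2023) designed for conservative exploration. It forms a chain of candidate policies, each following a baseline up to some step and a re-optimized policy afterwards. Neighbors in the chain differ at one step, so mixing them acts linearly on occupancy measures, and the mixing weight solves a linear equation. Our contributions are as follows.

- First, we reverse this construction. Randomization is removed one step at a time and replaced by time-sharing between neighboring tables. A batch of any randomized policy then costs at most $A-1$ changes per entry, and its regret stays controlled when the transitions are only estimated.
- Second, we use the baseline-then-re-optimize candidates to explore, with an earlier exploration policy as the baseline. A schedule of checkpoints avoids re-planning the whole table for each new step of the horizon.
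- Next, we prove the bounds in Table 1. The global bound holds with a polynomial burn-in, which answers the two questions of Qiao et al. (2022).
- Finally, we prove a lower bound on the local cost whose leading constant matches that of StepSplit.

## 2 Related Works

**Episodic Tabular MDPs.** The minimax regret has order $\sqrt{H^3SAK}$ up to logarithms (Azar et al., 2017; Domingues et al., 2021). Zamir et al. (2026) remove the logarithms for large $K$.

**Low Switching Cost and Batched RL.** The $\log\log K$ schedule originates in bandits (Cesa-Bianchi et al., 2013). Beyond Table 1, H. Zhang et al. (2025) reduce the burn-in of Q-learning with logarithmic switching cost, and H. Zhang et al. (2026) study the local cost in a gap-dependent analysis. Z. Zhang et al. (2022) obtain minimax regret efficiently in $O(H+\log\log K)$ batches. They deploy *randomized* policies, which the switching model considered here excludes. We borrow their use of two preliminary exploration stages. Step-by-step exploration with a multiplicatively accurate model comes from Qiao et al. (2022). Our batch design adapts the gap-penalized designs of Agarwal et al. (2014) and Simchi-Levi and Xu (2022).

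**Mixing and Splitting Policies.** The one-step linearity is Lemma C.3 of Li et al. (2023). For a known model, Feinberg and Rothblum (2012) split a randomized policy into a sequence of neighboring deterministic ones, and Lemma B.1 is a finite-horizon form of their theorem. Lemma B.2 is the classical count of randomizations in constrained MDPs (Altman, 1999). Our checkpoint schedule resembles the rebuilding schemes of Bentley and Saxe (1980).

## 3 Problem Formulation

The MDP has state set $\mathcal S$, action set $\mathcal A$ and a fixed initial state $s_1$. We assume $A\ge2$ and $K\ge4$. An *entry* is either $(1,s_1)$ or a pair $(h,s)$ with $2\le h\le H$, so there are
$$I=(H-1)S+1$$
entries. A *cell* $e=(h,s,a)$ is an entry together with an action. Each visit to $e$ draws a fresh reward in $[0,1]$ and a next state from an unknown law, with mean reward $r(e)$ and transition probabilities $P(\cdot|e)$.

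A *policy* is Markov and may be randomized. A *table* is a deterministic policy. We write $V_h^\star$ and $Q_h^\star$ for the optimal value functions, with $V^\star_{H+1}=0$, and define the gap $g(e)=V_h^\star(s)-Q_h^\star(s,a)\in[0,H]$.

A *kernel* $q$ has nonnegative rows that sum to at most one. The occupancy measure $d_q^\sigma$ of a policy $\sigma$ is defined by $d_q^\sigma(1,s_1)=1$ and
$$d_q^\sigma(h,s,a)=d_q^\sigma(h,s)\,\sigma_h(a|s),\qquad d_q^\sigma(h+1,s')=\sum_{s,a}d_q^\sigma(h,s,a)\,q(s'|h,s,a).$$
Occupancy measures form the polytope of nonnegative vectors that satisfy one flow equation per entry. A policy is recovered from its occupancy measure by normalizing at each entry of positive mass. We abbreviate $d^\sigma=d_P^\sigma$. Inner products are sums over cells.

**Switching Cost.** The agent executes a table $\pi^k$ in episode $k$. Its local and global switching costs are
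$$\mathrm{Loc}(K)=\sum_{k<K}\big|\{(h,s):\pi_h^k(s)\ne\pi_h^{k+1}(s)\}\big|,\qquad \mathrm{Glob}(K)=\sum_{k<K}\mathbf 1\{\pi^k\ne\pi^{k+1}\}.$$

**Learning Objective.** The agent aims to keep both costs small, together with the regret
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_1^\star(s_1)-V_1^{\pi^k}(s_1)\big)=\sum_{k=1}^K\langle d^{\pi^k},g\rangle .$$
The notation $\tilde O$ hides factors polylogarithmic in $H,S,A,K$ and $1/\delta$.

## 4 The StepSplit Algorithm

### 4.1 Challenges

First, a good exploration design mixes up to $HSA$ tables. Playing them in an arbitrary order may cost $HS$ changes per table, so they must be replaced by a path of neighbors.

Second, such a path reproduces the design only under the kernel used to compute it. An additive error in the occupancy measure would be paid in every episode. We therefore charge all regret to the nonnegative function $g$, for which accuracy up to a constant factor suffices.

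Finally, the kernel has to be learned one step at a time. Re-planning all earlier steps each time may cost order $H^2S$ changes. Never re-planning may lose a factor $S$ of visitation probability at every step.

### 4.2 Algorithm Design

**Definition 4.1 (Excess).** The excess of a policy $\sigma$ is $\sum_{(h,s)}(|\operatorname{supp}\sigma_h(\cdot|s)|-1)$, summed over the entries where $\sigma$ is defined.

**Definition 4.2 (Checkpoint Tree).** A checkpoint tree assigns to each $h\in\{2,\dots,H\}$ a parent
$$\varphi(h)\in\{h-1,\ \varphi(h-1),\ \varphi(\varphi(h-1)),\ \dots,\ 1\}.$$
Its *depth* $D$ is the largest number of parent moves needed to reach $1$. Its *load* is $W=\frac1H\sum_{h\ge2}(h-\varphi(h))$.

StepSplit keeps a nonempty *menu* of actions at each entry. A policy is *allowed* if it uses only actions on the menus. The parameters are
$$N=HSA,\qquad \iota=\log\frac{5HS^2AK}{\delta},\qquad \Gamma=2^{21}H^7S^{D+4}A\iota,$$
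$$L_1=\big\lceil\sqrt{K/H}\big\rceil,\qquad L_2=\big\lceil H\Gamma\sqrt K\big\rceil,$$
$$T_0=1,\qquad T_m=4\big\lceil\sqrt{KT_{m-1}}\big\rceil,\qquad \varepsilon_m=2^{22}H\sqrt{N\iota/T_{m-1}}.$$

> **Algorithm 1: StepSplit** (halts as soon as $K$ episodes have been played)
>
> **Input:** $K$, $\delta$, a checkpoint tree $\varphi$.
>
> 1. Run Cover$(L_1)$ with full menus.
> 2. Prune the menus by rule (2).
> 3. Run Cover$(L_2)$, and keep its kernel $\underline P$ from now on.
> 4. For $m=1,2,\dots$, find an allowed policy $\sigma_m$ satisfying (3) and run Deploy$(\sigma_m,T_m)$.

**Model Estimation.** Let $n(e)$ be the number of visits to $e$ so far, and let $\hat r$ and $\hat P$ be the empirical estimates from all data so far. Put $u(e)=\min\{1,\iota/n(e)\}$. For an unvisited cell, $u=1$, $\hat r=0$ and $\hat P$ is uniform. Policies are planned under the pessimistic kernel
$$\underline P(s'|e)=\frac{\big(\hat P(s'|e)-2Hu(e)\big)_+}{1+1/H},\tag{1}$$
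whose rows Cover computes once and then freezes. We write $x^\sigma=d_{\underline P}^\sigma$.

**Deployment by Splitting.** Deploy$(\sigma,T)$ applies Lemma B.1 to $\sigma$, the kernel $\underline P$ and the table currently in use. This gives tables $\pi^{(1)},\pi^{(2)},\dots$ and weights $\lambda_j$ with $\sum_j\lambda_jx^{\pi^{(j)}}=x^\sigma$. It plays the tables in order, $\pi^{(j)}$ for $\lceil\lambda_jT\rceil$ episodes. The initial table is arbitrary.

**Candidate Policies and Checkpoints.** Cover builds, for each $h$, a prefix $\sigma^h$ on steps $1,\dots,h-1$ that spreads its mass over the states of step $h$.

> **Algorithm 2: Cover$(L)$**
>
> Fix an allowed default table, set $\underline P=0$, and let $\sigma^1$ be the empty prefix. For rounds $h=1,\dots,H$, do the following, skipping lines 1–3 when $h=1$.
>
> 1. For each state $s$, find an allowed table $\pi^{h,s}$ that maximizes $x^\pi(h,s)$.
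> 2. Form $S$ candidate prefixes. Candidate $s$ follows $\sigma^{\varphi(h)}$ before step $\varphi(h)$, and $\pi^{h,s}$ from that step on. Let $\bar\sigma$ be an allowed prefix whose occupancy measure is their average and which equals $\sigma^{\varphi(h)}$ before step $\varphi(h)$.
> 3. Apply Lemma B.2 to $\bar\sigma$ to obtain $\sigma^h$, of excess at most $S$.
> 4. Extend $\sigma^h$ by the uniform distribution on each menu at step $h$, and by the default table afterwards. Deploy this policy with length $L$.
> 5. Compute and freeze the step-$h$ rows of $\underline P$ by (1).

**Pruning.** Let $B_{H+1}=0$ and $B_h(s)=\max_{a}\{2H\sqrt{u(h,s,a)}+\hat PB_{h+1}(h,s,a)\}$. With $\hat g$ the gap function of the empirical MDP,
$$\text{keep action }a\text{ at }(h,s)\iff \hat g(h,s,a)\le 2B_h(s).\tag{2}$$

**Batch Design.** Let $\hat g_m$ be the gap function of the empirical MDP restricted to the menus, computed at the start of batch $m$. The policy $\sigma_m$, with $x_m=x^{\sigma_m}$, must satisfy
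$$\sum_e\frac{x^\sigma(e)}{x_m(e)+1/K}+\frac{N}{\varepsilon_m}\langle x_m,\hat g_m\rangle\le 2N+\frac N{\varepsilon_m}\langle x^\sigma,\hat g_m\rangle\quad\text{for all allowed }\sigma.\tag{3}$$
Thus $\sigma_m$ has a small estimated gap, and it covers another policy better when that policy looks better.

### 4.3 Theoretical Analysis

**Theorem 4.3.** *Let $M=\lceil\log_2\log_2K\rceil$ and $\delta\in(0,1)$, and run StepSplit with a tree of depth $D$ and load $W$. It uses $\mathrm{poly}(H,S,A,K)$ arithmetic operations and always satisfies*
$$\mathrm{Loc}(K)\le I(A-1)M+2HS(A+W+2),\qquad \mathrm{Glob}(K)\le HSA(M+4).$$
*With probability at least $1-\delta$, for an absolute constant $C$,*
$$\mathrm{Reg}(K)\le CM\sqrt{H^3SAK\iota}+CH^{29}S^{3D+12}A^3\iota^3 .$$

The regret is therefore $\tilde O(\sqrt{H^3SAK})$ once $K\ge K_0:=H^{55}S^{6D+23}A^5$. We have not optimized constants or these exponents. Substituting the trees of Lemma B.3 gives the following.

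**Corollary 4.4.** *For any fixed integer $c\ge1$, StepSplit attains each row below, with regret $\tilde O(\sqrt{H^3SAK})$ for $K\ge K_0$ and global cost $O(HSA\log\log K)$.*

| Local switching cost | Burn-in $K_0$ |
|---|---|
| $O(HSA\log\log K)$ | $\mathrm{poly}(H,S,A)\cdot S^{O(H^{1/c})}$ |
| $O(HSA\log\log K+HS\log H)$ | $\mathrm{poly}(H,S,A)\cdot S^{O(\log H)}$ |
| $O(HSA\log\log K+H^{1+1/c}S)$ | $\mathrm{poly}(H,S,A)$ |

**Remark 4.5.** For $c\ge2$, every row improves on $O(H^2SA\log K)$ in both $H$ and $K$. When $A\ge H^{1/c}$, the last row has optimal order and polynomial burn-in at once. One can also insert intermediate tables so that consecutive episodes differ in at most one entry. This keeps the bound on $\mathrm{Loc}(K)$ and adds at most $H\cdot\mathrm{Loc}(K)$ to the regret bound.

The proof is in Appendix B. The switching bounds are combinatorial and follow from the nesting of supports along the checkpoint tree. For the regret, we first show that after Cover, the pessimistic, true and empirical occupancy measures agree on nonnegative functions, up to a constant factor and a small additive term. An induction over batches then shows that $\hat g_m$ tracks $g$ up to a constant factor and an additive $O(\varepsilon_m)$. Batch $m$ thus has regret $O(T_m\varepsilon_m)=O(\sqrt{H^3SAK\iota})$.

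## 5 From Optimal Order to Optimal Constant

Qiao et al. (2022) prove an $\Omega(HSA\log\log K)$ lower bound for the global cost, and hence for the local cost, when $S\le A^{H/2}$. For the local cost we obtain the exact constant, with no condition on $S$. The proof in Appendix C applies the time grid of batched bandit lower bounds (Perchet et al., 2016; Gao et al., 2019) to every cell at once.

**Theorem 5.1.** *Suppose an algorithm deploys tables and has expected regret at most $R$ on every MDP of the given size, where $R\ge\sqrt K$. Then there is an MDP on which, for every $\eta\in(0,1/4]$,*
$$\mathbb E[\mathrm{Loc}(K)]\ge I\big((1-2\eta)A-1\big)\left\lfloor\log_2\frac{\log K}{\log\big(36R^2S^2/(\eta^4K)\big)}\right\rfloor .$$

**Corollary 5.2.** *Fix $H,S,A$ and let $K\to\infty$. Among algorithms with worst-case expected regret $\sqrt K(\log K)^{O(1)}$, the smallest worst-case expected local switching cost is*
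$$(1+o(1))\,(A-1)\big((H-1)S+1\big)\log_2\log_2K .$$

*Proof.* Take $\eta=1/\log K$ in Theorem 5.1. The floor term is then at least $\log_2\log_2K-O(\log\log\log K)$. For the upper bound, take $\delta=1/K$ and any tree in Theorem 4.3. ∎

## 6 Conclusions

We determined the optimal local switching cost of tabular episodic RL for large $K$, including its leading constant, and attained it efficiently with near-minimax regret. Two questions remain. For small $A$, we have not shown that the cost $O(HSA\log\log K)$ is compatible with a polynomial burn-in. Also, like Qiao et al. (2022), we fix the initial state, whereas Bai et al. (2019) allow an adversary to choose it.

## A Notations

For a cell $e=(h,s,a)$, the proofs use the following additional quantities.

| Notation | Meaning |
|---|---|
| $\hat d^\sigma$ | occupancy measure under the current $\hat P$ |
| $\bar n(e)$ | $\sum_k d^{\pi^k}(e)$ over the episodes played so far |
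| $\zeta(e)$ | $\hat r(e)+\hat PV^\star_{h+1}(e)-Q_h^\star(s,a)$, which lies in $[-H,H]$ |
| $v(e)$ | variance of the reward plus $V^\star_{h+1}(s')$ at $e$, at most $H^2/4$ |

The *good event* is that, at all times and for all $e$ and $s'$,
$$|\hat P(s'|e)-P(s'|e)|\le\frac{P(s'|e)}{2H}+2Hu(e),\tag{E1}$$
$$|\zeta(e)|\le\sqrt{2v(e)u(e)}+Hu(e)\le 2H\sqrt{u(e)},\tag{E2}$$
$$\bar n(e)\,u(e)\le4\iota.\tag{E3}$$

## B Analysis of StepSplit

Step one bounds the switching costs on every sample path. Step two analyzes Cover and pruning. Step three treats the batches, and step four sums the regret.

### B.1 Step One: Splitting and Switching Cost

**Lemma B.1 (Splitting).** *Let $q$ be a kernel, $\sigma$ a policy of excess $m$, and $\pi^{(0)}$ a table. There are tables $\pi^{(1)},\dots,\pi^{(\ell)}$ supported in $\sigma$, with $\ell\le m+1$, and positive weights summing to one, such that $\sum_j\lambda_jd_q^{\pi^{(j)}}=d_q^\sigma$. Along $\pi^{(0)},\dots,\pi^{(\ell)}$, entry $(h,s)$ changes at most*
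$$\big|\operatorname{supp}\sigma_h(\cdot|s)\setminus\{\pi^{(0)}_h(s)\}\big|\le A-1$$
*times.*

*Proof.* We define a table $\pi^\tau$ for each $\tau\in[0,1)$, one step at a time. Suppose the steps before $h$ are defined, are piecewise constant in $\tau$, and satisfy
$$\int_0^1d_q^{\pi^\tau}(h,s)\,d\tau=d_q^\sigma(h,s)\quad\text{for every entry }(h,s)\text{ of step }h.\tag{4}$$
This holds for $h=1$.

At entry $(h,s)$, list the actions in the support of $\sigma$, with $\pi_h^{(0)}(s)$ first if it is among them. The integrand in (4) is a nonnegative step function. We can therefore cut $[0,1)$ into consecutive, possibly empty, half-open intervals $J_a$, in the listed order, such that
$$\int_{J_a}d_q^{\pi^\tau}(h,s)\,d\tau=\sigma_h(a|s)\,d_q^\sigma(h,s).$$
Set $\pi_h^\tau(s)=a$ on $J_a$. Then $\int_0^1 d_q^{\pi^\tau}(h,s,a)\,d\tau=d_q^\sigma(h,s,a)$, and linearity of the flow equations gives (4) for $h+1$.

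In total there are at most $m$ cut points. Take the resulting pieces from left to right, with their lengths as weights. Every change of an entry moves it to a supported action that it has not held before in the sequence. ∎

**Lemma B.2 (Sparsification).** *For any kernel and any prefix $\bar\sigma$ on the steps before $h$, there is a prefix of excess at most $S$ that is supported in $\bar\sigma$ and has the same state occupancies at step $h$.*

*Proof.* Consider the nonnegative vectors on the cells supported by $\bar\sigma$ that satisfy the flow equations before step $h$ and the $S$ equations fixing the occupancies at step $h$. They form a nonempty polytope. Let $z$ be a vertex, so the constraint columns of its positive coordinates are linearly independent.

An entry of zero mass has neither inflow nor outflow, so its row vanishes on those columns. Hence the number of positive coordinates is at most $S$ plus the number of entries of positive mass. Normalize $z$ at these entries. At each other entry, choose a single action supported by $\bar\sigma$. ∎

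**Lemma B.3 (Checkpoint Trees).** *Let $c\ge1$ be an integer and $b=\max\{2,\lceil H^{1/c}\rceil\}$. There is a checkpoint tree with $D\le c$ and $W\le c(b-1)$, and one with $D\le c(b-1)$ and $W\le c$.*

*Proof.* Label step $h$ by $y=h-1$, which has at most $c$ digits in base $b$. For $y\ge1$, let its lowest nonzero digit be $z$, in position $j$. The parent of $y$ is $y-zb^j$ in the first tree and $y-b^j$ in the second.

Starting from $y-1$, parent moves in either tree first clear the digits below position $j$ and arrive at $y-b^j$. In the first tree, at most one more move gives $y-zb^j$. So both are checkpoint trees.

The depth of $y$ is its number of nonzero digits in the first tree, and its digit sum in the second. For each of the $c$ positions $j$, at most $H/b^j$ labels have their lowest nonzero digit there. This gives the loads. ∎

The first and third rows of Corollary 4.4 use the second and first tree, respectively. The middle row uses $c=\max\{1,\lceil\log_2H\rceil\}$, for which $b=2$.

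**Lemma B.4 (Switching Cost).** *StepSplit starts at most $M$ batches. Its calls to Deploy produce at most $HSA(M+4)$ tables in total, and $\mathrm{Loc}(K)\le I(A-1)M+2HS(A+W+2)$.*

*Proof.* By induction, $T_m\ge4K^{1-2^{-m}}$ for $m\ge1$. Thus $T_M\ge2K$, and no batch starts after batch $M$. By Lemma B.1, each batch costs at most $I(A-1)$ changes and uses at most $I(A-1)+1\le HSA$ tables.

Now consider Cover. Before step $\varphi(h)$, the prefix $\sigma^h$ is supported in $\sigma^{\varphi(h)}$. Iterating, $\sigma^h$ is supported in $\sigma^i$ before step $i$ whenever $i$ is $h$ or an ancestor of $h$.

Fix a round $h\ge2$ and put $i=\varphi(h)$. By Definition 4.2, $i$ is $h-1$ or an ancestor of $h-1$. So before step $i$, both $\sigma^h$ and the table left by round $h-1$ are supported in $\sigma^i$. Lemma B.1 then bounds the changes in round $h$ as follows.

- Steps before $i$ cost at most the excess of $\sigma^i$, which is at most $S$.
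- Steps $i,\dots,h-1$ cost at most their number of entries plus the excess of $\sigma^h$, which is at most $S(h-i)+S$.
- Step $h$ costs at most $S(A-1)$.
- Later steps already hold the default table and cost nothing.

Round 1 costs at most $S(A-1)+HS$. Summing over rounds, one call to Cover costs at most $HS(A+W+2)$.

Each round deploys a policy of excess at most $SA$. The two calls therefore use at most $2H(SA+1)\le4HSA$ tables. ∎

### B.2 Step Two: Coverage and Pruning

**Lemma B.5 (Good Event).** *The good event has probability at least $1-\delta$.*

*Proof.* Attach to each cell an i.i.d. sequence of outcomes, with one consumed per visit. Apply Lemma D.1 for every cell and every $n\le K$, to each next-state indicator and to the reward plus $V^\star_{h+1}(s')$. Apply Lemma D.2 to the visits of each cell. The total failure probability is at most $(2NSK+2NK+N)\exp(-\iota)\le\delta$.

If $u(e)=1$, then (E1) and (E2) are trivial. Otherwise (E2) is Bernstein's bound, and (E1) follows from $\sqrt{2pu}+u\le p/(2H)+2Hu$.

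Inequality (E3) is trivial if $\bar n\le4\iota$. Otherwise it follows from $n\ge\bar n/2-\iota\ge\bar n/4$. ∎

We assume the good event for the rest of this appendix.

**Lemma B.6 (Coverage).** *Suppose Cover$(L)$ has finished, and put $\xi=\Gamma/L$. Let $\sigma$ be allowed under the menus of that call, and let $x^\sigma$ refer to its kernel. Then $x^\sigma\le d^\sigma$. Moreover, from then on, for all $y,y'\in\{x^\sigma,d^\sigma,\hat d^\sigma\}$ and all $f$ with values in $[0,H]$,*
$$\langle y,u\rangle\le\xi,\qquad \langle y,f\rangle\le64\langle y',f\rangle+H\xi.\tag{5}$$

*Proof.* **Kernels.** Let $w(e)$ be the value of $u(e)$ when row $e$ was frozen, so that $u\le w$ afterwards. By (E1), at that moment and at all later times,
$$\hat P\le(1+\tfrac1H)P+2Hw,\qquad P\le(1+\tfrac1H)\hat P+4Hw.$$
Combined with (1), these give
$$\underline P\le P\le(1+\tfrac1H)^2\underline P+8Hw.$$
Hence $x^\sigma\le d^\sigma$. Also, Lemma D.4 applies to each of the pairs $(q,q')=(\underline P,P)$, $(P,\hat P)$ and $(\hat P,P)$.

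**Reaching each state.** Let $\rho_h(s)$ be the maximum of $x^\sigma(h,s)$ over allowed $\sigma$, and let $D_h$ be the depth of $h$ in the tree. We claim that
$$x^{\sigma^h}(h,s)\ge S^{-D_h}\rho_h(s).$$
This is clear for $h=1$. For $h\ge2$ and $i=\varphi(h)$, induction gives
$$x^{\sigma^i}(i,\cdot)\ge S^{-D_i}\rho_i(\cdot)\ge S^{-D_i}x^{\pi^{h,s}}(i,\cdot).$$
Candidate $s$ agrees with $\pi^{h,s}$ from step $i$ on, so its mass at $(h,s)$ is at least $S^{-D_i}\rho_h(s)$. Averaging loses at most a factor $S$, and Lemma B.2 loses nothing. This proves the claim.

**Counts.** Let $e=(h,s,a)$ have its action on the menu. After round $h$,
$$\bar n(e)\ge L\sum_j\lambda_jd^{\pi^{(j)}}(e)\ge L\sum_j\lambda_jx^{\pi^{(j)}}(e)\ge \frac{L\rho_h(s)}{AS^D}.$$
By (E3), $\rho_h(s)w(e)\le4\iota AS^D/L$. Since $x^\sigma(e)\le\rho_h(s)\sigma_h(a|s)$, we obtain
$$\langle x^\sigma,w\rangle\le U:=4\iota NS^D/L.$$

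**Comparison.** Put $\alpha=64H^2S$. Lemma D.4 with $f=w$ gives
$$\langle d^\sigma,w\rangle\le(8+\alpha)U\le2\alpha U,\qquad\langle\hat d^\sigma,w\rangle\le(8+\alpha)^2U\le2\alpha^2U.$$
For $f$ with values in $[0,H]$, the same lemma then gives
$$\begin{aligned}\langle d^\sigma,f\rangle&\le8\langle x^\sigma,f\rangle+\alpha HU,\\ \langle\hat d^\sigma,f\rangle&\le8\langle d^\sigma,f\rangle+2\alpha^2HU,\\ \langle d^\sigma,f\rangle&\le8\langle\hat d^\sigma,f\rangle+2\alpha^3HU.\end{aligned}$$
These inequalities, together with $x^\sigma\le d^\sigma$ and $2\alpha^3U=\xi$, imply (5). ∎

**Lemma B.7 (Pruning).** *Rule (2) keeps every action with $g=0$. Every policy allowed afterwards satisfies $\langle d^\sigma,g\rangle\le513H^{5/2}\sqrt{\Gamma/L_1}$.*

*Proof.* Let $\hat Q$ and $\hat V$ be the optimal value functions of the empirical MDP. We have $\hat Q_h-Q_h^\star=\zeta+\hat P(\hat V_{h+1}-V_{h+1}^\star)$. By (E2) and backward induction, both $|\hat Q_h-Q_h^\star|(s,a)$ and $|\hat V_h-V^\star_h|(s)$ are at most $B_h(s)$. Thus $|\hat g-g|\le2B_h(s)$. It follows that optimal actions are kept, and that kept actions have $g\le4B_h(s)$.

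Put $\xi=\Gamma/L_1$. The function $B$ is the optimal value under $\hat P$ for the nonnegative reward $2H\sqrt u$. Following $\sigma$ before step $h$ and the maximizing policy afterwards shows that
$$\sum_s\hat d^\sigma(h,s)B_h(s)\le B_1(s_1)=\max_\pi\langle\hat d^\pi,2H\sqrt u\rangle\le2H\sqrt{H\xi}.$$
The last step uses Cauchy–Schwarz and (5) for the first call to Cover, in which all policies were allowed.

Summing over $h$ gives $\langle\hat d^\sigma,g\rangle\le8H^{5/2}\sqrt\xi$. If $\xi\le1$, the claim now follows from (5). If $\xi>1$, it follows from $\langle d^\sigma,g\rangle\le H$. ∎

### B.3 Step Three: Accuracy of the Batches

From here on, $x^\sigma$ and (5) refer to the second call to Cover, for which $H\xi\le K^{-1/2}$. If batch $m$ starts, then $T_{m-1}\le K$. Consequently
$$H\xi\le\varepsilon_m,\qquad 4T_{m-1}\le T_m\le8\sqrt{KT_{m-1}},\qquad\varepsilon_{m+1}\le\varepsilon_m/2.\tag{6}$$
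A subscript $m$ on $\hat d$, $\zeta$ or $u$ denotes its value at the start of batch $m$.

**Lemma B.8 (Design).** *On every sample path, a policy satisfying (3) can be found in polynomial time, and it has $\langle x_m,\hat g_m\rangle\le2\varepsilon_m$.*

*Proof.* On the polytope of allowed occupancy measures under $\underline P$, consider
$$\Phi(x)=\sum_e\log(x(e)+1/K)-\frac N{\varepsilon_m}\langle x,\hat g_m\rangle.$$
This function is concave with a $K^2$-Lipschitz gradient. The polytope has squared diameter at most $2H$, and linear maximization over it is dynamic programming.

Lemma D.3 yields $x_m$ with $\langle\nabla\Phi(x_m),x-x_m\rangle\le N$ for all $x$ in the polytope. Rearranging, and using $\sum_ex_m(e)/(x_m(e)+1/K)\le N$, gives (3). For the last claim, take $\sigma$ in (3) to be empirically greedy, so that $\langle x^\sigma,\hat g_m\rangle=0$. ∎

**Lemma B.9 (Gap Estimates).** *For every batch $m$ that starts and every allowed $\sigma$,*
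$$\langle\hat d_m^\sigma,|\zeta_m|\rangle\le\varepsilon_m+\tfrac12\langle\hat d_m^\sigma,g\rangle.\tag{7}$$
*Moreover, for both $(f,f')=(g,\hat g_m)$ and $(f,f')=(\hat g_m,g)$,*
$$\langle x^\sigma,f\rangle\le2^{13}\langle x^\sigma,f'\rangle+385\,\varepsilon_m.\tag{8}$$

*Proof.* We use induction on $m$.

**Base case.** By (E2), Cauchy–Schwarz and (5), $\langle\hat d_1^\sigma,|\zeta_1|\rangle\le2H\sqrt{H\xi}\le\varepsilon_1$. So (7) holds for $m=1$.

**From (7) to (8).** Let $\hat V^\sigma$ be the empirical value of $\sigma$ at $s_1$, and let $\hat V$ be its maximum over allowed policies. Write $V^\star=V_1^\star(s_1)$. Telescoping in the empirical MDP gives
$$\hat V^\sigma-V^\star=\langle\hat d_m^\sigma,\zeta_m-g\rangle,\qquad\hat V-\hat V^\sigma=\langle\hat d_m^\sigma,\hat g_m\rangle.$$
The first identity and (7) give $\hat V\le V^\star+\varepsilon_m$. By Lemma B.7, some allowed table has $g=0$ at every entry. Applying the same two facts to this table gives $\hat V\ge V^\star-\varepsilon_m$.

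Adding the two identities now yields
$$|\langle\hat d_m^\sigma,\hat g_m-g\rangle|\le2\varepsilon_m+\tfrac12\langle\hat d_m^\sigma,g\rangle.$$
Hence $\langle\hat d_m^\sigma,f\rangle\le2\langle\hat d_m^\sigma,f'\rangle+4\varepsilon_m$ in both cases. Using (5) twice, with $H\xi\le\varepsilon_m$,
$$\langle x^\sigma,f\rangle\le128\langle\hat d_m^\sigma,f'\rangle+257\varepsilon_m\le2^{13}\langle x^\sigma,f'\rangle+385\varepsilon_m.$$

**From (8) to (7) for $m+1$.** Suppose batch $m+1$ starts. Then $T_m\le K$ and $\bar n\ge T_mx_m$, so (E3) gives $T_m(x_m+1/K)u_{m+1}\le5\iota$. Put $G=1+\langle x^\sigma,g\rangle/\varepsilon_m$. By (3) and (8),
$$\langle x^\sigma,u_{m+1}\rangle\le\frac{5N\iota}{T_m}\Big(2+\frac{\langle x^\sigma,\hat g_m\rangle}{\varepsilon_m}\Big)\le\frac{5\cdot2^{13}N\iota}{T_m}\,G.$$

Lemma D.5 gives $\langle x^\sigma,v\rangle\le\langle d^\sigma,v\rangle\le6H^2$, and (5) gives $\langle x^\sigma,u_{m+1}\rangle\le1$. Put $\theta=H\sqrt{N\iota/T_m}$. By (E2), Cauchy–Schwarz and $G\ge1$,
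$$\langle x^\sigma,|\zeta_{m+1}|\rangle\le(\sqrt{12}+1)H\sqrt{\langle x^\sigma,u_{m+1}\rangle}\le2^{10}\theta G.$$

By (5), $G\le2+64\langle\hat d_{m+1}^\sigma,g\rangle/\varepsilon_m$. Applying (5) once more, with $H\xi\le\theta$,
$$\langle\hat d_{m+1}^\sigma,|\zeta_{m+1}|\rangle\le2^{16}\theta G+\theta\le2^{22}\theta\Big(1+\frac{\langle\hat d_{m+1}^\sigma,g\rangle}{\varepsilon_m}\Big).$$
Since $2^{22}\theta=\varepsilon_{m+1}\le\varepsilon_m/2$, this proves (7) for $m+1$. ∎

### B.4 Step Four: Assembling the Bounds

*Proof of Theorem 4.3.* Lemma B.4 gives both switching bounds. The algorithm needs only dynamic programming, the cuts of Lemma B.1, a vertex in Lemma B.2 (found by repeated Gaussian elimination), and Lemma B.8. Each takes polynomially many arithmetic operations.

Every episode has nonnegative regret, so a call that is cut short by the end of the run may be charged in full. The regret has four parts.

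**Rounding.** The ceilings in Deploy add at most one episode per table. By Lemma B.4, they cost at most $H^2SA(M+4)$.

**First call to Cover.** This costs at most $H^2L_1\le\sqrt{H^3K}+H^2$.

**Second call to Cover.** By Lemma B.7 and the AM–GM inequality, this costs at most
$$HL_2\cdot513H^{5/2}\sqrt{\Gamma/L_1}\le1026\,H^{19/4}\Gamma^{3/2}K^{1/4}\le513\big(\sqrt{H^3K}+H^8\Gamma^3\big).$$

**Batches.** Apply (5) to each table of batch $m$. Then use $\sum_j\lambda_jx^{\pi^{(j)}}=x_m$, inequality (8) and Lemma B.8:
$$\sum_j\lambda_j\langle d^{\pi^{(j)}},g\rangle\le64\langle x_m,g\rangle+\varepsilon_m\le2^{21}\varepsilon_m.$$
By (6), the batch costs at most $2^{21}T_m\varepsilon_m\le2^{46}\sqrt{H^3SAK\iota}$.

There are at most $M=O(\iota)$ batches, and $H^8\Gamma^3=2^{63}H^{29}S^{3D+12}A^3\iota^3$. Adding the four parts completes the proof. ∎

## C Analysis of the Lower Bound

*Proof of Theorem 5.1.* Let $\mathcal M_0$ have uniform transitions and independent Bernoulli$(1/2)$ rewards at every cell. Put $\Lambda=2RS/\eta^2$, and define
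$$t_0=1,\qquad t_{j+1}=t_j+\lceil\Lambda\sqrt{t_j}\rceil.$$
Let $J$ be the floor term in the theorem, and note that $9\Lambda^2=36R^2S^2/\eta^4$. We may assume $J\ge1$.

**The windows fit.** Since $\Lambda\ge\sqrt K$, the bound $t_j\le K$ implies $t_{j+1}\le3\Lambda\sqrt{t_j}$. For $j\le J$, the definition of $J$ gives $(9\Lambda^2)^{2^{-j}}\ge K^{2^{-j}}\ge9\Lambda^2/K$. By induction,
$$t_j\le(9\Lambda^2)^{1-2^{-j}}\le K\qquad\text{for all }j\le J.$$

**Each action is likely to appear in each window.** Fix $j<J$ and a cell $e=(h,s,a)$. Consider the event
$$\mathcal F=\{\pi_h^k(s)\ne a\text{ for all }t_j<k\le t_{j+1}\}.$$
Let $\mathcal M_1$ agree with $\mathcal M_0$, except that the mean reward of $e$ is $1/2+\Delta$, where $\Delta=\eta/(2\sqrt{t_j})$.

In $\mathcal M_1$, every table reaches $(h,s)$ with probability at least $1/S$. So the regret on $\mathcal F$ is at least $\Lambda\sqrt{t_j}\,\Delta/S=R/\eta$. Markov's inequality gives $\mathbb P_1(\mathcal F)\le\eta$.

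Draw the rewards of each cell in advance, with one consumed per visit. The first $t_j$ episodes consume at most $t_j$ rewards of $e$. No further reward of $e$ is consumed until $a$ is next deployed at $(h,s)$, and by then $\mathcal F$ is decided. Thus $\mathcal F$ depends only on the first $t_j$ rewards of $e$ and on independent variables that have the same law in both MDPs.

We have $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+\Delta))\le4\Delta^2$. Pinsker's inequality therefore gives
$$\mathbb P_0(\mathcal F)\le\eta+\sqrt{2t_j\Delta^2}\le2\eta.$$

**Counting.** Under $\mathcal M_0$, each entry holds at least $(1-2\eta)A$ distinct actions in expectation during each window. It thus changes at least $(1-2\eta)A-1$ times in expectation inside that window. Sum over the $I$ entries and the $J$ disjoint windows. ∎

## D Technical Lemmas

**Lemma D.1 (Bernstein's inequality).** *Consider $n$ i.i.d. variables in $[0,b]$ with variance $v$. With probability at least $1-2\exp(-\iota)$, their average is within $\sqrt{2v\iota/n}+b\iota/n$ of their mean.*

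**Lemma D.2 (Lemma F.4 in Dann et al., 2017).** *Let $X_k$ be adapted Bernoulli variables with predictable conditional means $p_k$. With probability at least $1-\exp(-\iota)$, we have $\sum_{k\le n}X_k\ge\frac12\sum_{k\le n}p_k-\iota$ for all $n$.*

**Lemma D.3 (from Theorem 2 in Jaggi, 2013).** *Let $\Phi$ be concave with a $\beta$-Lipschitz gradient on a compact convex set of diameter $\varrho$. Using $O(1+\beta\varrho^2/\gamma)$ linear maximizations, the Frank–Wolfe method finds $x$ with $\langle\nabla\Phi(x),x'-x\rangle\le\gamma$ for all $x'$ in the set.*

The last two lemmas are variants of standard arguments (see Azar et al., 2017). We prove them in the form needed above.

**Lemma D.4.** *Suppose kernels $q,q'$ and a function $w\ge0$ satisfy $q'(s'|e)\le(1+1/H)^2q(s'|e)+8Hw(e)$ for all $e$ and $s'$. Then, for every policy $\sigma$ and every $f$ with values in $[0,F]$,*
$$\langle d_{q'}^\sigma,f\rangle\le8\langle d_q^\sigma,f\rangle+64H^2SF\,\langle d_q^\sigma,w\rangle.$$

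*Proof.* Let $Y_h$ be the value function of $\sigma$ under $q'$ with reward $f$. It takes values in $[0,HF]$. At each cell of step $h$,
$$f+q'Y_{h+1}\le f+8H^2SFw+(1+1/H)^2qY_{h+1}.$$
Unroll this inequality under $q$ and use $(1+1/H)^{2H}\le8$. ∎

**Lemma D.5.** *Every policy $\sigma$ satisfies $\langle d^\sigma,v\rangle\le6H^2$.*

*Proof.* Along a trajectory of $\sigma$, let $R_h$ be the reward and $g_h$ the gap at step $h$. The variables $R_h+V_{h+1}^\star(s_{h+1})-Q_h^\star(s_h,a_h)$ are martingale differences, and their sum is $\sum_hR_h-V_1^\star(s_1)+\sum_hg_h$. Therefore
$$\langle d^\sigma,v\rangle\le2H^2+2\,\mathbb E\Big[\Big(\sum_hg_h\Big)^2\Big].$$
Given the trajectory up to $(s_h,a_h)$, the mean of $\sum_{i\ge h}g_i$ is $V_h^\star(s_h)-Q_h^\sigma(s_h,a_h)\le H$. Hence
$$\mathbb E\Big[\Big(\sum_hg_h\Big)^2\Big]\le2\,\mathbb E\Big[\sum_hg_h\sum_{i\ge h}g_i\Big]\le2H\,\mathbb E\Big[\sum_hg_h\Big]\le2H^2.\qquad∎$$
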